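# How much of the Itakura-Saito distance do the sample covariances retain?

Claude

*Autonomous unpublished manuscript*

Abstract— **The Itakura-Saito distance gives the best error exponent for discriminating between two stationary Gaussian processes when one error probability is held fixed. In practice the data are first reduced to sample covariances. For scalar zero-mean processes with continuous positive spectral densities, we determine the best exponent that can be attained from all sample covariances together. It is the Itakura-Saito distance minus a variational term, formed from a Hankel operator and one universal function.**

**Nothing is lost when the Hankel norm is small, and there is a strict loss when it exceeds an absolute constant. The loss can be more than 56 percent, but at least one ninth of the distance is always retained. This guarantee depends on the long lags: if only the first $o(N/\log N)$ lags of a record of length $N$ are used, the retained fraction can be arbitrarily small.**

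## I. Introduction

Power spectra are usually compared with data through second order statistics. Enqvist and Karlsson [1] measure how well a covariance sequence fits a prior spectrum by the least Itakura-Saito distance [2] from a matching spectrum to the prior, and they propose this measure for discrimination. The approach continues the cross-entropy method of Shore [3] and has multivariable versions [4], [5]. Its motivation is that the Itakura-Saito distance is the asymptotic log-likelihood ratio of two Gaussian processes, and hence gives the optimal error exponent [6].

That likelihood ratio is a function of the sample. The question addressed here is how much of it survives when only the sample covariances are kept.

Whittle's approximation [7] suggests that all of it does, provided enough lags are used. For smooth spectra a model of Whittle type is even asymptotically equivalent to the exact one [8]. Such results do not control exponentially small probabilities, however. The difference between the two likelihoods comes from the ends of the record [9], [10], and end effects are known to change the large deviations of Toeplitz quadratic forms [11], [12], [13]. Two lags of a first order autoregression are studied in [14]. These large deviation results do not bound the performance of an arbitrary test that uses as many covariances as there are samples. We know of no earlier determination of the exponent in that case.

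In this paper we find that exponent for real scalar zero-mean Gaussian processes with continuous positive spectra, with one error probability fixed. In this setting there are three consequences.

1. The covariances retain the whole distance from every spectrum to a given prior if and only if the prior is white. Scaling any other prior produces a sharp transition from no loss to strict loss.
2. The infimum of the retained fraction is a universal constant $\kappa$ with $1/9\le\kappa<1-e^{-\gamma}<0.44$, where $\gamma$ is Euler's constant.
3. No positive fraction is guaranteed by the first $o(N/\log N)$ lags, even for pairs of spectra where the full set of lags loses nothing.

The proof starts from the classical fact that samples with equal covariances differ by reflecting zeros of a polynomial in the unit circle [15]. We show that the reflections follow a Gibbs distribution with random interactions, and we compute its large deviations conditionally on the covariances. Euler's constant enters through the Mahler measure of a random polynomial. For independent coefficients its limit is given by Michelen and Yakir [16], who also prove a law of large numbers for the discriminant.

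Notation is fixed in Section II and the distances are defined in Section III. The main theorem is proved in Section IV. The two distances are compared in Section V, scaling of the prior is treated in Section VI, and tests with few lags in Section VII. Sections VIII and IX contain conclusions and open problems.

## II. Background

Throughout, a *spectral density* is a continuous, even and strictly positive function on the unit circle. We write
$$\langle a,b\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}a\bar b\,d\theta,$$
and $\|\cdot\|$ is the corresponding norm. The letter $C$ denotes constants that may depend on the spectra but not on $N$.

Under $P_\Phi$ the sample $y=(y_0,\dots,y_N)$ comes from the real zero-mean stationary Gaussian process with spectral density $\Phi$. Its covariance matrix is $T_N(\Phi)$ and its density is $f_\Phi$. We identify $y$ with the polynomial $Y(z)=\sum y_kz^k$, and put $Y^*(z)=z^NY(1/z)$. Up to normalization the sample covariances are
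$$R_k=\sum_{j=0}^{N-k}y_jy_{j+k},\qquad \mathbf R=(R_0,\dots,R_N).$$
Knowing $\mathbf R$ is the same as knowing the periodogram $|Y|^2$ at all frequencies.

Let $v$ and $w$ be the outer factors of $\Phi$ and $\Psi$, positive at the origin. Let $P_-$ be the projection onto $L^2\ominus H^2$, and define Hankel operators on $H^2$ by
$$H_\Psi h=P_-(h/\bar w),\qquad \Gamma h=H_\Psi(vh).$$
Let $\mathcal S$ be the set of analytic functions in the unit disc that have real coefficients and are bounded by one. It is compact under locally uniform convergence. Since $\Gamma(bh)=P_-(b\,\Gamma h)$ for $b\in\mathcal S$,
$$\|\Gamma(bh)\|^2\le\|\Gamma h\|^2\le\langle |h|^2,\Phi/\Psi\rangle .\tag{1}$$

The next lemma is a form of a known expansion of Toeplitz inverses [17].

*Lemma 2.1:* The operator $H_\Psi$ is compact, and uniformly in $y$
$$y^TT_N(\Psi)^{-1}y=\langle|Y|^2,1/\Psi\rangle-\|H_\Psi Y\|^2-\|H_\Psi Y^*\|^2+o(1)R_0 .\tag{2}$$

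*Proof:* The left side is the minimum of $\|F/w\|^2$ over all $F\in L^2$ whose coefficients in positions $0,\dots,N$ are $y$. Suppose that $1/w$ is a polynomial of degree at most $N$. Then the free coefficients on the left and on the right do not interact. Those on the right can cancel exactly the coefficients of $Y/w$ beyond $N$, which saves $\|H_\Psi Y^*\|^2$. By time reversal, those on the left save $\|H_\Psi Y\|^2$. Thus (2) is exact, and $H_\Psi$ has finite rank.

In general $H_\Psi^*H_\Psi=T(1/\Psi)-T(\Psi)^{-1}$, where $T$ denotes a Toeplitz operator on $H^2$. Each quadratic form in (2) is therefore continuous in $\Psi$ in the supremum norm, uniformly in $N$. Approximating $1/\Psi$ by positive even trigonometric polynomials gives both claims. ■

## III. Distance Measures

### A. The Itakura-Saito distance

With $\varphi(x)=x-1-\log x$, the Itakura-Saito distance is
$$D(\Phi,\Psi)=\langle\varphi(\Phi/\Psi),1\rangle .$$
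Fix $\delta\in(0,1)$. Among all events with $P_\Phi(A)\ge\delta$, the least value of $P_\Psi(A)$ is $\exp(-\frac N2D(\Phi,\Psi)+o(N))$. This is Stein's lemma, cf. [6]. The corresponding quantity for covariance data is
$$\beta_N(n)=\inf\{P_\Psi(A)\mid P_\Phi(A)\ge\delta,\ A\text{ is determined by }R_0,\dots,R_n\}.$$

### B. The covariance distance

Put $\tau=e^{-\gamma}=0.5614\ldots$. For white noise of unit variance and $\lambda\ge0$, let
$$q(\lambda)=\lim_{N\to\infty}\frac2N\log \mathrm E\left[(y_0^2/N)^{\lambda N/2}\,\middle|\,\mathbf R\right].\tag{3}$$
We will show that this limit exists in probability and is not random. Define $c(0)=0$ and
$$c(t)=\sup_{\lambda\ge0}\{\lambda\log t-q(\lambda)\},\qquad 0<t\le\tau .$$
The function $c$ is nondecreasing and does not depend on any spectrum. The *covariance distance* is
$$D_{\rm cov}(\Phi,\Psi)=D(\Phi,\Psi)-\sup_{s\in\mathcal S}\left\{\tau\|\Gamma s\|^2-\langle c(\tau|s|^2),1\rangle\right\}.\tag{4}$$
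The choice $s=0$ shows that $D_{\rm cov}\le D$.

## IV. The information in the sample covariances

Let $\Lambda_N$ be the likelihood ratio of $\mathbf R$, that is, its density under $P_\Phi$ divided by its density under $P_\Psi$.

*Theorem 4.1:* The limit (3) exists, and there is an absolute constant $C_0$ such that
$$-\log(1-t)+2e^{-2}t(1-t)\le c(t)\le C_0t,\qquad 0\le t\le\tau.\tag{5}$$
For all continuous, even and strictly positive $\Phi$ and $\Psi$,
$$\frac2N\log\Lambda_N\to D_{\rm cov}(\Phi,\Psi)\quad\text{in }L^1(P_\Phi).$$
Consequently, the Kullback-Leibler divergence between the two laws of $\mathbf R$ is $\frac N2D_{\rm cov}(\Phi,\Psi)+o(N)$, and for every $\delta\in(0,1)$
$$-\frac2N\log\beta_N(N)\to D_{\rm cov}(\Phi,\Psi).$$

*Remark 4.1:* Formula (4) can be read as follows. A typical sample from $\Phi$ has the same covariances as other samples that begin with a large transient $\sqrt{\tau N}\,vs$. The first term in the supremum is the likelihood that such a sample gains under $\Psi$. The second measures how rare such samples are among those with the given covariances.

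The proof occupies Subsections A–E.

### A. Samples with given covariances

Almost surely $YY^*$ has $2N$ simple zeros, none at the origin or on the circle. Let $\mathcal Z$ be the set of the $N$ zeros inside the disc, and let $M$ be the outer factor of $|Y|^2$. Both are determined by $\mathbf R$.

Subsets $S\subset\mathcal Z$ are always taken to be invariant under conjugation, and $S^c=\mathcal Z\setminus S$. Let $B_S$ be the Blaschke product with zeros $S$ and $B_S(0)>0$. The samples with covariances $\mathbf R$ are exactly $\pm MB_S$, and $(MB_S)^*=\pm MB_{S^c}$. Put
$$G(a,b)=\log\left|\frac{1-a\bar b}{a-b}\right|=\frac12\log\left(1+\frac{(1-|a|^2)(1-|b|^2)}{|a-b|^2}\right)\ge0.\tag{6}$$
Let $G(S,S')$ be the sum of $G(a,b)$ over $a\in S$ and $b\in S'$ with $a\ne b$. Define a probability distribution on subsets by
$$\pi(S)\propto e^{G(S,S^c)}.$$

*Lemma 4.1:* The likelihood ratio is
$$\Lambda_N=\frac{\sum_S\pi(S)f_\Phi(MB_S)}{\sum_S\pi(S)f_\Psi(MB_S)}.$$
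For white noise, $\pi$ is the conditional law, given $\mathbf R$, of the set of zeros of $Y$ in the disc.

*Proof:* Let $z_1,\dots,z_N$ be the zeros of $Y$, and let $\mathcal J$ be the Jacobian determinant of $y\mapsto\mathbf R$. Then $\mathcal J/y_N^{N+1}$ is a polynomial of degree at most $N+1$ in each $z_i$.

The derivative of the map sends $F$ to $YF^*+Y^*F$. If $z_iz_j=1$, all these polynomials vanish at $z_i$, so $\mathcal J=0$. Comparing degrees and evaluating at $Y=z^N$ gives the classical formula
$$|\mathcal J|=2|y_N|^{N+1}\prod_{i\le j}|1-z_iz_j|.$$

The polynomial $MB_S$ has zeros $a\in S$ and $1/b$ for $b\in S^c$. Its leading coefficient has modulus $M(0)\prod_{b\in S^c}|b|$. The powers of $|b|$ cancel, and
$$|\mathcal J(MB_S)|=|\mathcal J(M)|\prod_{a\in S,\,b\in S^c}\left|\frac{a-b}{1-ab}\right|=|\mathcal J(M)|\,e^{-G(S,S^c)}.$$
The density of $\mathbf R$ is the sum of $f_\Phi/|\mathcal J|$ over the preimages. For white noise $f_\Phi$ is the same at all of them. ■

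### B. Localization of the interaction

For $|z|\le1$ let $d(z)=1-|z|+1/N$.

*Lemma 4.2:* There is an absolute constant $\sigma>0$ with the following property. Let $|z_0|\le1$ and $d=d(z_0)$. Under $P_\Phi$ there is a random variable $X\ge1$, with $\mathrm EX^8\le C$ uniformly in $z_0$, such that:

1. the disc $|z-z_0|\le\sigma d$ contains at most $X$ points of $\mathcal Z$;
2. each such point $a$ is at distance at least $de^{-X}$ from all other zeros of $YY^*$;
3. if in addition $Y(a)=0$, then $d|Y'(a)|\le e^X|Y^*(a)|$.

*Proof:* For a polynomial $F$ put $\tilde F(\zeta)=\sqrt d\,F(z_0+d\zeta/4)$. The sum $\sum_{k=0}^N|z|^{2k}$ is at most $C/d$ for $|z-z_0|\le d/2$, and at least $1/(Cd(z))$ for $|z|\le1$.

Let $U$ be the real polynomial of unit norm whose coefficient vector is proportional to the longer of the real and imaginary parts of $(z_0^k)$. Then $|\tilde U(0)|\ge1/C$, and $|\tilde U|\le C$ on $|\zeta|\le2$, with absolute constants. Hence $|\tilde U|\ge1/C$ on $|\zeta|\le8\sigma$ for an absolute $\sigma\le1/32$.

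Gaussian regression gives $Y=Y_0+\xi U$, where $\xi$ is independent of $Y_0$ and has variance at least $\min\Phi$. Put $f=\tilde Y$, $g=\widetilde{Y^*}$ and
$$h_1=f'\tilde U-f\tilde U',\qquad h_2=g\tilde U-f\,\widetilde{U^*}.$$
The functions $h_1$ and $h_2$ depend only on $Y_0$.

Choose $|\zeta_1|\le4\sigma$ so that $z_1=z_0+d\zeta_1/4$ satisfies $1-|z_1|\ge\sigma d$. For every complex $\lambda$,
$$\sum_{k=0}^N|kz_1^{k-1}-\lambda z_1^k|^2\ge\frac1{Cd^3},\qquad \sum_{k=0}^N|z_1^{N-k}-\lambda z_1^k|^2\ge\frac1{Cd}.$$
The first bound comes from the terms $k\le\max(1,1/d)$. For the second, the cosine of the angle between the two vectors is at most $(N+1)|z_1|^N/\sum|z_1|^{2k}$. This is at most $1-1/C$, because $N(1-|z_1|)\ge\sigma$.

Thus the Gaussian variables $f(\zeta_1)$, $h_1(\zeta_1)$ and $h_2(\zeta_1)$ have second moments at least $1/C$. By Cauchy's formula, the suprema of $|f|,|f'|,|g|,|h_1|,|h_2|$ on the unit disc have second moments at most $C$. Let $T$ be large and $K=T^{10}$. Outside an event of probability $C/K$, the five suprema are at most $K$ and the three values have modulus at least $1/K$.

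By Jensen's formula, $f$, $h_1$ and $h_2$ then have at most $C\log K$ zeros in $|\zeta|\le1/2$. Divide out these zeros and apply Harnack's inequality. This gives $|h_i(\zeta)|\ge(\eta/2)^{C\log K}$ whenever $|\zeta|\le1/4$ and $\zeta$ is at distance at least $\eta\le1$ from the zeros of $h_i$.

Suppose that $f(\zeta)=0$, $|\zeta|\le4\sigma$, and $\min(|f'(\zeta)|,|g(\zeta)|)\le e^{-T}$. Then $|h_i(\zeta)|\le Ce^{-T}$ for some $i$. So $h_i$ has a zero $\omega$ within $\eta=e^{-\sqrt T}$ of $\zeta$, and $|f(\omega)|\le K\eta$. Given $Y_0$, the zeros $\omega$ in $|\omega|\le8\sigma$ are fixed. Since $|\tilde U(\omega)|\ge1/C$, each of them satisfies $|f(\omega)|\le K\eta$ with conditional probability at most $CK\eta$.

Outside an event of probability $CT^{-10}$, we therefore have $|f'|>e^{-T}$ and $|g|>e^{-T}$ at every zero of $f$ in $|\zeta|\le4\sigma$. At such a zero $|(fg)'|>e^{-2T}$, so $fg$ has no other zero within $e^{-2T}/(CK^2)$. The same holds with $f$ and $g$ exchanged, since $Y^*$ and $Y$ have the same law. The least admissible $X$ thus satisfies $P(X>CT)\le CT^{-10}$. ■

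Say that $z$ has *level* $j$ if $2^j\le Nd(z)<2^{j+1}$, and let $\mathcal Z_j$ be the points of $\mathcal Z$ of level $j$. Divide level $j$ into $O(N2^{-j})$ cells of diameter at most $\sigma2^j/N$, so that any disc of radius $m2^j/N$, $m\ge1$, meets $O(m)$ of them. Lemma 4.2 attaches a variable $X_Q$ to each cell $Q$.

Let $Q$ and $Q'$ have levels $j\le j'$ and be at distance $r$. For distinct points $a\in Q$ and $b\in Q'$ of $\mathcal Z$,
$$G(a,b)\le CX_Q\frac{2^{j+j'}}{(Nr+2^{j'})^2}.\tag{7}$$
Indeed, if $|a-b|\ge(d(a)+d(b))/4$, use $\log(1+x)\le x$ in (6). Otherwise $d(a)$ and $d(b)$ are comparable, and the separation in Lemma 4.2 applies. Summing over cells gives
$$\mathrm E|\mathcal Z_j|\le CN2^{-j},\qquad \mathrm E\,G(\mathcal Z_j,\mathcal Z_{j'})\le CN2^{-\max(j,j')}.\tag{8}$$

For a positive integer $L$, define the *blocks*
$$\{e^{(-x\pm iu)/N}\mid 0<x<L,\ kL<u<(k+1)L\},\qquad 0\le k<\lfloor\pi N/L\rfloor .$$
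A point of $\mathcal Z$ is *kept* if it lies in a block. Two points are *neighbours* if they lie in the same block and on the same side of the real axis. Let $\Delta_{N,L}$ be the number of points not kept, plus the sum of $G(a,b)$ over all distinct pairs that are not neighbours.

*Lemma 4.3:* The numbers $\varepsilon_L=\limsup_N\mathrm E\Delta_{N,L}/N$ tend to zero as $L\to\infty$.

*Proof:* Fix $J$ and $\ell$. By (8), the points above level $J$ and the pairs containing such a point contribute $O(NJ2^{-J})$. By (7), the other pairs at distance more than $\ell/N$ contribute $O_J(N/\ell)$.

Let $L>2^{J+2}$. Every remaining contribution comes from points within $O(\ell/N)$ of a ray bounding a block, or from the leftover sector around $-1$. By Lemma 4.2 and (7), these contribute $O_{J,\ell}(N/L+L)$. Now let $N$, $L$, $\ell$ and $J$ tend to infinity in this order. ■

### C. The limit of the Gibbs distribution

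Let $\pi^L$ be defined like $\pi$, but on subsets of the kept points and with only neighbours counted in $G(S,S^c)$. It is a product over the blocks. Associate with $S$ the even measure on the circle
$$\mu_S=\sum_{a\in S}\log(1/|a|)\,\delta_{a/|a|}.$$

*Lemma 4.4:* Let $f$ be real, even and continuous. The following limits hold in $P_\Phi$-probability.

1. $\langle|Y|^2,f\rangle/N\to\langle\Phi,f\rangle$, and $M/\sqrt N\to\sqrt\tau\,v$ locally uniformly in the disc.
2. When $S$ consists of all kept points, the mass of $\mu_S$ tends to a constant.
3. There is a convex, nonincreasing, differentiable Lipschitz function $p_L$ on $\mathbb R$, with $p_L(0)=0$ and independent of $\Phi$ and $f$, such that
$$\frac1N\log\sum_S\pi^L(S)e^{-N\int f\,d\mu_S}\to\langle p_L(f),1\rangle .\tag{9}$$

*Proof:* Let $\theta_N\to\theta\in(0,\pi)$. We claim that $N^{-1/2}Y(e^{i\theta_N+\zeta/N})$ converges in law, locally uniformly in $\zeta$, to $\Phi(e^{i\theta})^{1/2}W(\zeta)$. Here $W$ is the circular complex Gaussian entire function with covariance $\int_0^1e^{(\zeta+\bar\zeta')t}dt$. The limits at distinct $\theta$ are independent.

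To see this, write $\mathrm EY(z)\overline{Y(z')}=\langle\Phi k_z,k_{z'}\rangle$ with $k_z(e^{i\omega})=\sum_{j=0}^N z^je^{-ij\omega}$. At the points in question, $k_z/\sqrt N$ is bounded in $L^2$ and concentrates at $\omega=\theta$. This gives the stated covariance, and zero limiting covariance between distinct angles, including $\theta$ and $-\theta$. Locally bounded second moments give tightness.

We use the following averaging principle. Suppose that $Z_N(\theta)$ has uniformly bounded third absolute moments, and that $(Z_N(\theta),Z_N(\theta'))$ converges in law to an independent pair $(Z(\theta),Z(\theta'))$ for $\theta\ne\theta'$. Dominated convergence of the first two moments then gives $\int_0^\pi Z_N\,d\theta\to\int_0^\pi\mathrm EZ\,d\theta$ in $L^2$.

Apply this to $f|Y|^2/N$ and to $f\log(|Y|^2/N)$. The variable $|W(0)|^2$ is standard exponential, so its logarithm has mean $-\gamma$. The Herglotz formula for $\log M$ now gives part 1.

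For part 3, let $Z_N(\theta)$ be the logarithm of the factor of the sum in (9) that belongs to the block at angle $\theta$, and zero in the leftover sector. Its modulus is at most $L\|f\|_\infty$ times the number of points in the block, so Lemma 4.2 bounds its moments.

The zeros of $W$ have an absolutely continuous intensity [18, Sec. 2.4], so almost surely none lies on a given line. By Hurwitz's theorem, the rescaled points of the upper half of the block converge in law to the points $(x,u)=(|\mathrm{Re}\,\zeta|,\mathrm{Im}\,\zeta)$ in $(0,L)^2$ with $W(\zeta)=0$. These points are almost surely distinct, by the separation in Lemma 4.2. The interaction (6) converges to
$$G_\infty=\frac12\log\left(1+\frac{4xx'}{(x-x')^2+(u-u')^2}\right).$$

Give each subset $A$ of the limiting points a probability $\pi_\infty(A)$ proportional to $e^{2G_\infty(A,A^c)}$. The factor two accounts for the conjugate points. Put
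$$p_L(\lambda)=\frac\pi L\,\mathrm E\log\sum_A\pi_\infty(A)\exp\Big(-2\lambda\sum_{(x,u)\in A}x\Big).\tag{10}$$
This function has the listed properties. The left side of (9) equals $L^{-1}\int_0^\pi Z_N\,d\theta$, so the averaging principle proves (9). Applied to the sum of the coordinates $x$ in a block, it proves part 2. ■

Call a functional $F$ on $\mathcal S$ *monotone* if $F(bs)\le F(s)$ for all $b,s\in\mathcal S$. Put
$$V_N(F)=\frac2N\log\sum_S\pi(S)e^{NF(B_S)/2},$$
and define $V_N^L(F)$ in the same way from $\pi^L$. For monotone $F$,
$$|V_N(F)-V_N^L(F)|\le2\Delta_{N,L}/N.\tag{11}$$
Indeed, removing from $S$ the points that are not kept can only increase $F(B_S)$. Each such point at most doubles the number of subsets, and the omitted interactions are nonnegative. Hence the unnormalized sum for $\pi$ lies between one and $e^{\Delta_{N,L}}$ times the unnormalized sum for $\pi^L$. The same is true of the normalizing constants.

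Take $F(s)=2\lambda\log|s(0)|$ with $\lambda\ge0$. By (9), $V_N^L(F)\to2p_L(\lambda)$. Then (11) and Fatou's lemma give $|p_L-p_{L'}|\le\varepsilon_L+\varepsilon_{L'}$ on $[0,\infty)$. Thus $p_L$ converges uniformly there to a function $p$, and
$$\frac1N\log\sum_S\pi(S)B_S(0)^{\lambda N}\to p(\lambda)\quad\text{in probability.}\tag{12}$$

The sample $\pm MB_S$ has $|y_0|=M(0)B_S(0)$, and for white noise $M(0)^2/N\to\tau$. This proves (3), with $q(\lambda)=\lambda\log\tau+2p(\lambda)$. Moreover, $-\log\pi(\emptyset)\le N\log2+G(\mathcal Z,\mathcal Z)$, which has mean $O(N)$ by (8). So $p$ and $c$ are bounded. If $c_L$ is defined from $p_L$ as $c$ is from $p$, then $c_L\to c$ uniformly.

*Proposition 4.1:* If $F:\mathcal S\to\mathbb R$ is continuous and monotone, then in $P_\Phi$-probability
$$V_N(F)\to\sup_{s\in\mathcal S}\{F(s)-\langle c(\tau|s|^2),1\rangle\}.$$

*Proof:* By (11) and Lemma 4.3 it suffices to prove the statement for $V_N^L$ and $c_L$. Every subsequence has a further subsequence along which parts 2 and 3 of Lemma 4.4 hold almost surely for a countable dense set of $f$. Since the masses are bounded, (9) then holds for all $f$. Fix such a realization. The measures $\mu_S$ lie in a weakly compact set.

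For a positive even measure $\mu$ let
$$s_\mu(z)=\exp\left(-\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)\right).$$
On compact subsets of the disc, $\log(B_S/s_{\mu_S})=O(\sum_{a\in S}(1-|a|)^2)=O_L(1/N)$, uniformly in $S$. So $F(B_S)$ may be replaced by $F(s_{\mu_S})$, which is a bounded continuous function of $\mu_S$.

We use the abstract Gärtner-Ellis theorem [19, Cor. 4.6.14]. It states that an exponentially tight family in a locally convex space satisfies the large deviation principle if its limiting logarithmic moment generating function is finite and Gateaux differentiable. The rate is the Legendre transform. By (9), it applies to the law of $\mu_S$ under $\pi^L$, with rate
$$\sup_f\left\{-\int f\,d\mu-\langle p_L(f),1\rangle\right\}.$$

Since $p_L$ is Lipschitz, this is finite only if $d\mu=m\,d\theta/2\pi$ with $m$ bounded. By bounded approximation the supremum may then be taken over bounded measurable even $f$. It therefore equals $\langle I_L(m),1\rangle$, where $I_L(m)=\sup_{\lambda\in\mathbb R}\{-\lambda m-p_L(\lambda)\}$. Varadhan's lemma [19, Thm. 4.3.1] gives
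$$V_N^L(F)\to\sup_{m\ge0}\{F(s_m)-2\langle I_L(m),1\rangle\},$$
where $s_m\in\mathcal S$ is outer with $|s_m|=e^{-m}$.

Let $m_L=-p_L'(0)$. By convexity,
$$c_L(\tau e^{-2m})=2I_L(\min(m,m_L))\le2I_L(m).$$
So the limit is at most the claimed supremum. Conversely, given $s\in\mathcal S$, take $m=\min(-\log|s|,m_L)$. Then $s/s_m\in\mathcal S$, so $F(s)\le F(s_m)$, while $2I_L(m)=c_L(\tau|s|^2)$. ■

### D. Bounds on the universal function

In this subsection the process is white noise of unit variance.

*The lower bound in (5).* Fix $0<t\le\tau$ and a small $\varepsilon>0$. Apply Proposition 4.1 to $F(s)=-K\max(t-\tau s(0)^2,0)$. The constant $s=\sqrt{t/\tau}$ shows that the limit is at least $-c(t)$. For large $K$, the sets with $\tau B_S(0)^2<t-\varepsilon$ contribute negligibly. Hence, with probability tending to one,
$$P(y_0^2\ge(t-2\varepsilon)N\mid\mathbf R)\ge e^{-N(c(t)+\varepsilon)/2}.\tag{13}$$

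Let $\ell=\lfloor uN\rfloor$ with $0<u<1/2$, and consider the event
$$A=\Big\{R_0\le(1+\varepsilon)N,\quad\sum_{j=0}^{\ell-1}R_{N-j}^2\le(1+\varepsilon)\ell^2/2\Big\}.$$
Since $\mathrm ER_{N-j}^2=j+1$, Markov's inequality gives $\liminf P(A)>0$. By (13), the event $A\cap\{y_0^2\ge(t-2\varepsilon)N\}$ has probability at least $e^{-N(c(t)+\varepsilon)/2-O(1)}$.

We bound the same probability from above by a product of three factors.

- The condition on $y_0$ has probability at most $2e^{-(t-2\varepsilon)N/2}$.
- On the event, $y_1^2+\dots+y_{N-\ell}^2\le(1-t+3\varepsilon)N$. By Chernoff's bound with parameter $t/(2-2t)$, this has probability at most $e^{(t+O(\varepsilon))N/2}(1-t)^{(N-\ell)/2}$.
- Given $y_0,\dots,y_{N-\ell}$, the last $\ell$ covariances are a triangular linear image of the last $\ell$ samples, with diagonal $y_0$. Their density is at most $(2\pi y_0^2)^{-\ell/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/\ell)^{\ell/2}$. So the second condition in $A$ has conditional probability at most $(e(1+\varepsilon)\ell/(2y_0^2))^{\ell/2}$.

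Comparing the bounds and letting $\varepsilon\to0$ gives
$$c(t)\ge-\log(1-t)+u\log\frac{2t(1-t)}{eu}.$$
Take $u=2e^{-2}t(1-t)$.

*The upper bound in (5).* Fix $J$; the constants below do not depend on it. Let $S_0$ be the set of zeros of $Y$ in the disc. Split it into $S_1$, of levels below $J$, and the rest $S_2$. Since $Y/Y^*=\pm B_{S_0}/B_{S_0^c}$,
$$G(S_0,S_0^c)-G(S_1,S_1^c)=G(S_2,S_2)+\sum_{a\in S_2}\log\frac{(1-|a|^2)|Y'(a)|}{|Y^*(a)|}.\tag{14}$$
By (8) and part 3 of Lemma 4.2, the positive part of (14) has mean at most $CN2^{-J}$.

With $r=1-2^J/N$, Jensen's formula gives
$$-\log B_{S_1}(0)\le\langle\log|Y(z)|-\log|Y(rz)|,1\rangle .$$
The variances of $Y$ on the two circles are comparable to $N$ and $N2^{-J}$. So the right side differs from $\frac12\log2^J$ by a variable whose absolute value has mean at most $C$.

By Markov's inequality, the following hold together with probability at least $1/2$:

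- the quantity (14) is at most $CN2^{-J}$;
- $\mathcal Z$ has at most $CN2^{-J}$ points of level $J$ or higher;
- $B_{S_1}(0)^2\ge2^{-J}/C$.

Therefore, for a set of $\mathbf R$ of probability at least $1/3$, the sets $S_0$ with these properties have $\pi$-mass at least $1/4$. On them the map $S_0\mapsto S_1$ is at most $2^{CN2^{-J}}$ to one, and $\pi(S_1)\ge e^{-CN2^{-J}}\pi(S_0)$. Hence
$$\pi\{S\mid B_S(0)^2\ge2^{-J}/C\}\ge\tfrac14e^{-2CN2^{-J}}.$$
By (12), $2p(\lambda)\ge\lambda\log(2^{-J}/C)-4C2^{-J}$ for all $\lambda\ge0$. That is, $c(\tau2^{-J}/C)\le4C2^{-J}$ for every $J$. Since $c$ is bounded and nondecreasing, $c(t)\le C_0t$.

### E. Completion of the proof

Put
$$K_N(\Psi)=\frac2N\log\sum_S\pi(S)\exp\frac{\|H_\Psi(MB_S)\|^2+\|H_\Psi(MB_{S^c})\|^2}{2}.$$
Szegő's theorem states that $N^{-1}\log\det T_N(\Psi)\to\langle\log\Psi,1\rangle$. Together with Lemmas 2.1, 4.1 and 4.4 it gives, in $P_\Phi$-probability,
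$$\frac2N\log\Lambda_N=D(\Phi,\Psi)+K_N(\Phi)-K_N(\Psi)+o(1).\tag{15}$$

The functions $M/\sqrt N$ are bounded in $H^2$ with probability tending to one, and they converge locally uniformly to $\sqrt\tau v$. Since $H_\Psi$ is compact,
$$\|H_\Psi(Ms)\|^2/N\to F(s):=\tau\|\Gamma s\|^2$$
in probability, uniformly in $s\in\mathcal S$. The functional $F$ is continuous by compactness, and monotone by (1).

Next, $B_SB_{S^c}=\pm YY^*/M^2$ does not depend on $S$. It tends to zero locally uniformly in probability, because $Y$ and $Y^*$ are bounded in probability on compact subsets of the disc. A product of two functions in $\mathcal S$ vanishes identically only if one of them does. Compactness of $\mathcal S$ therefore gives
$$\max_S\min\{F(B_S),F(B_{S^c})\}\to0\quad\text{in probability.}$$
Since $F\ge0$ and $\pi(S)=\pi(S^c)$, it follows that $K_N(\Psi)=V_N(F)+o(1)$. By Proposition 4.1, $K_N(\Psi)$ converges to the supremum in (4).

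When $\Psi=\Phi$ that supremum is zero, by (1) and $c(t)\ge t$. So $K_N(\Phi)\to0$, and (15) converges to $D_{\rm cov}(\Phi,\Psi)$ in probability. The bound $|\log\Lambda_N|\le C(N+R_0)$ gives convergence in $L^1$.

Finally, let $A_N$ be the event $|\frac2N\log\Lambda_N-D_{\rm cov}|\le\varepsilon$. Then $P_\Phi(A_N)\to1$ and $P_\Psi(A_N)\le e^{-N(D_{\rm cov}-\varepsilon)/2}$. Any event $A$ determined by $\mathbf R$ satisfies
$$P_\Psi(A)\ge e^{-N(D_{\rm cov}+\varepsilon)/2}P_\Phi(A\cap A_N).$$
This gives the limit for $\beta_N(N)$ and completes the proof of Theorem 4.1. ■

*Corollary 4.1:* If $\|\Gamma\|^2\le1+2e^{-2}$, then $D_{\rm cov}(\Phi,\Psi)=D(\Phi,\Psi)$. If $\|\Gamma\|^2>C_0$, then $D_{\rm cov}(\Phi,\Psi)<D(\Phi,\Psi)$.

*Proof:* Since $-\log(1-t)\ge t+t^2/2$, (5) gives $c(t)\ge(1+2e^{-2})t$. This proves the first claim. For the second, $\Gamma$ has a real matrix, so some real polynomial satisfies $\|\Gamma s\|^2>C_0\|s\|^2$. A small multiple of it lies in $\mathcal S$. ■

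## V. Relations between the two distances

Although the loss can be large, the two distances are equivalent up to an absolute factor. Define
$$\psi(x)=\inf_{0\le t\le\tau}\{\varphi(x)-xt+c(t)\},\qquad\kappa=\inf_{x>1}\frac{\psi(x)}{\varphi(x)}.$$

*Theorem 5.1:* Over all pairs of distinct continuous positive spectral densities,
$$\inf\frac{D_{\rm cov}(\Phi,\Psi)}{D(\Phi,\Psi)}=\kappa,\qquad\text{and}\qquad\frac19\le\kappa<1-e^{-\gamma}.$$
The infimum is approached by first order autoregressions.

*Proof:* For $x\le1$ we have $\psi(x)=\varphi(x)$. Hence (1) and (4) give
$$D_{\rm cov}(\Phi,\Psi)\ge\langle\psi(\Phi/\Psi),1\rangle\ge\kappa D(\Phi,\Psi).$$
For $0<\rho<1$ and $x>1$, consider the pair
$$\Psi=|1-\rho z|^{-2},\qquad\Phi=x\Psi.\tag{16}$$
Then $D=\varphi(x)$ and $\Gamma s=-\sqrt x\,\rho\,s(0)\bar z$. Constant functions $s$ give $D_{\rm cov}\le\psi(x)+\tau x(1-\rho^2)$. Letting $\rho\to1$ identifies the infimum.

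The choice $t=\tau$ gives
$$\psi(x)-(1-\tau)\varphi(x)\le c(\tau)-\tau(1+\log x),$$
which is negative for large $x$. Thus $\kappa<1-\tau$.

For the lower bound put $\xi=(1-t)x$ and $b=t/(1-t)$, so that $0\le b<1.3$. By (5),
$$\varphi(x)-xt+c(t)\ge\varphi(\xi)+\frac{2e^{-2}b}{(1+b)^2}.$$
Also $\varphi(x)=\varphi(\xi)+b\xi-\log(1+b)$, and $b\xi-8\varphi(\xi)\le-8\log(1-b/8)$ for all $\xi>0$. It therefore suffices to show that, for $0<b\le1.3$,
$$\frac{-8\log(1-b/8)-\log(1+b)}{b}\le\frac{18e^{-2}}{(1+b)^2}.$$
The left side is increasing, since its numerator is convex and vanishes at zero. The right side is decreasing. At $b=1.3$ the left side is below $0.451$ and the right side is above $0.460$. ■

*Remark 5.1:* A loss also occurs for spectra of equal variance. Let $\Phi=1$ and $\Psi=(1-\rho^2)|1-\rho z|^{-2}$. Then $\|\Gamma s\|^2=\rho^2s(0)^2/(1-\rho^2)$, and $D\sim2/(1-\rho^2)$ as $\rho\to1$. Since $c$ is bounded, $D_{\rm cov}/D\to1-\tau/2\approx0.72$.

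## VI. Scaling of the prior

In [1] the prior is replaced by $\alpha\Psi$ in order to regulate the interpolant. The same parameter decides whether the covariances lose information. Below, $\Gamma$ belongs to the unscaled pair $(\Phi,\Psi)$.

*Theorem 6.1:* Let $\Phi$ and $\Psi$ be continuous positive spectral densities. If $\Psi$ is constant, then $D_{\rm cov}(\Phi,\Psi)=D(\Phi,\Psi)$. Otherwise there is a number $\alpha_c$, with
$$0<\frac{\|\Gamma\|^2}{C_0}\le\alpha_c\le\frac{\|\Gamma\|^2}{1+2e^{-2}},$$
such that $D_{\rm cov}(\Phi,\alpha\Psi)=D(\Phi,\alpha\Psi)$ if and only if $\alpha\ge\alpha_c$. Moreover,
$$\lim_{\alpha\to0}\frac{D_{\rm cov}(\Phi,\alpha\Psi)}{D(\Phi,\alpha\Psi)}=1-e^{-\gamma}\,\frac{\|P_-(v/\bar w)\|^2}{\|v/\bar w\|^2}.$$

*Proof:* We have $\Gamma=0$ exactly when $1/\bar w$ is analytic, that is, when $\Psi$ is constant. Scaling replaces $\Gamma$ by $\Gamma/\sqrt\alpha$. By (4) the threshold is
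$$\alpha_c=\sup_{s\in\mathcal S,\ s\neq0}\frac{\tau\|\Gamma s\|^2}{\langle c(\tau|s|^2),1\rangle},$$
and Corollary 4.1 gives its bounds.

By (1), $\|\Gamma s\|$ is largest at $s=1$. The loss therefore lies between $\tau\|\Gamma1\|^2/\alpha-c(\tau)$ and $\tau\|\Gamma1\|^2/\alpha$. Finally, $\alpha D(\Phi,\alpha\Psi)\to\|v/\bar w\|^2$. ■

Both distances are unchanged when the two spectra are scaled together. So white priors are the only ones for which $D_{\rm cov}(\Phi,\Psi)=D(\Phi,\Psi)$ for every $\Phi$.

## VII. Discrimination using few lags

Long lags are normally discarded because they estimate the true covariances poorly. The next result shows that the guarantee in Theorem 5.1 fails without them.

*Theorem 7.1:* Let $\Phi$ and $\Psi$ be given by (16), and let $n=o(N/\log N)$. Then
$$\limsup_{N\to\infty}-\frac2N\log\beta_N(n)\le(x-1)(1-\rho^2).$$

*Remark 7.1:* Take $x=5/4$. Then $\|\Gamma\|^2<1+2e^{-2}$, so the full set of lags retains the whole distance $\varphi(5/4)$ for every $\rho$. The fraction retained by the first $n$ lags tends to zero as $\rho\to1$.

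*Proof:* Additional lags can only help, so we may assume that $n\to\infty$. For a vector $u$ of any length, let $r(u)\in\mathbb R^{n+1}$ be its unnormalized covariances up to lag $n$. We identify $r(u)$ with the trigonometric polynomial $\sum_{|k|\le n}r_{|k|}(u)z^k$.

Each value of $r(y)$ is a Gaussian quadratic form with operator norm $O(n)$ and squared Frobenius norm $O(Nn)$. By the Hanson-Wright inequality [20], for $0<\eta\le1$ it deviates from its mean by $\eta N$ with probability at most $2e^{-\eta^2N/(Cn)}$. A grid of $O(n)$ points controls the supremum. Hence $r(y)/N$ converges uniformly, in probability, to the true spectral density.

Fix $0<\varepsilon<\min(1,x-1)$ and put $\eta=\varepsilon\min\Psi/6$. Let $A\subset\mathbb R^{n+1}$ satisfy $P_\Phi(r(y)\in A)\ge\delta$. Let $A'$ be the part of $A$ where $\|r/N-x\Psi\|_\infty\le\eta$.

*The set $A'$ has volume at least $e^{-o(N)}$.* The Jacobian of $r(y)$ with respect to $y_0,\dots,y_n$ is a polynomial in $y_0$ with leading term $2y_0^{n+1}$. Its modulus is thus at least $N^{-2(n+1)}$, except with probability $O(n/N^2)$. Given the other samples, the density of $y_0,\dots,y_n$ is at most $C^{n+1}$. By Bézout's theorem each value has at most $2^{n+1}$ regular preimages. So $\delta-o(1)\le(CN^2)^{n+1}\mathrm{vol}(A')$.

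*The last samples can steer the covariances into $A'$.* Write $y=(u,g,b)$ with $g\in\mathbb R^n$ and $b\in\mathbb R^{n+1}$. Then
$$r(y)=r(u,g)+r(b)+C_gb,$$
where $C_g$ is linear with norm at most $\|g\|_1$. Call $u$ *good* if $\|r(u)/N-(x-\varepsilon)\Psi\|_\infty\le\eta$ and the square of its last entry is at most $\varepsilon N$.

Let $u$ be good, $|g_j|\le1/N$ and $a\in A'$. Then $\|r(u,g)-r(u)\|_\infty=o(N)$, so $a-r(u,g)$ lies between $\varepsilon N\Psi/2$ and $2\varepsilon N\Psi$. Let $b_*$ be its outer polynomial factor.

The derivative $\mathcal D$ of $r$ at $b_*$ sends a real polynomial $h$ to $2|b_*|^2\mathrm{Re}(h/b_*)$. Since $\|h/b_*\|\le\sqrt2\,\|\mathrm{Re}(h/b_*)\|$, we have $\|\mathcal D^{-1}\|=O_\varepsilon(N^{-1/2})$. On the unit ball, $\|r(h)\|=O(\sqrt n)$ and $\|C_g(b_*+h)\|=O(n/\sqrt N)$. For large $N$ the map
$$h\mapsto-\mathcal D^{-1}\big(r(h)+C_g(b_*+h)\big)$$
therefore sends the unit ball into itself, and it has a fixed point by Brouwer's theorem. Thus $a=r(u,g,b)$ for some $b$ with $\|b\|^2\le C\varepsilon N$.

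On this ball the Jacobian with respect to $b$ is at most $(CN)^{(n+1)/2}$. The $b$ in the ball with $r(y)\in A'$ thus fill a volume of at least $e^{-o(N)}$, and so do the admissible $g$. Under $P_\Psi$ the innovations $y_k-\rho y_{k-1}$ are standard normal. The conditional density of these $(g,b)$ given $u$ is therefore at least $e^{-C\varepsilon N-o(N)}$, with $C$ independent of $\varepsilon$. Hence
$$P_\Psi(r(y)\in A)\ge e^{-C\varepsilon N-o(N)}P_\Psi(u\text{ is good}).$$

*A transient makes $u$ good.* Shift $u_k$ by $m_k=\sqrt{(x-1-\varepsilon)N}\,\rho^k$. Then $r(m)/N\to(x-1-\varepsilon)\Psi$ uniformly. At each frequency the cross term between $u$ and $m$ is Gaussian with variance $O(Nn)$. By the grid argument it is uniformly $o(N)$ in probability. So the shifted vector is good with probability tending to one.

Under the shifted law, the log-likelihood ratio against $P_\Psi$ is $(1-\rho^2)m_0^2/2+O_P(\sqrt N)$, because $m_k=\rho m_{k-1}$. Consequently
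$$P_\Psi(u\text{ is good})\ge e^{-(x-1)(1-\rho^2)N/2-o(N)}.$$
All estimates are uniform in $A$. Let $\varepsilon\to0$. ■

## VIII. Conclusions

For scalar zero-mean Gaussian processes with continuous positive spectra, and with one error probability fixed, the exponent available from the sample covariances is given by (4). No method that starts from these covariances can do better, whatever prior, model order or distance it uses. This exponent equals the Itakura-Saito exponent when the Hankel operator $\Gamma$ is small, and it is never less than one ninth of it. It can be less than $44$ percent of it. The first $o(N/\log N)$ lags guarantee no positive fraction.

## IX. Future work

The function $c$ is obtained from the finite expectations (10) by a uniform limit and a Legendre transform. We have no closed form for it, and we do not know the value of $\kappa$. If $c(t)/t$ approaches its infimum as $t\to0$, the two thresholds in Corollary 4.1 can be replaced by a single one. We have not proved this.

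The exponent for a number of lags proportional to $N$, but smaller than $N$, remains open. So does the case where both error probabilities decay exponentially. Spectra with zeros or long memory would require a replacement for Lemmas 2.1 and 4.2.

## References

[1] P. Enqvist and J. Karlsson, "Minimal Itakura-Saito distance and covariance interpolation," in *Proc. 47th IEEE Conf. Decision and Control*, Cancun, Mexico, 2008.

[2] F. Itakura and S. Saito, "Analysis synthesis telephony based on the maximum likelihood method," in *Proc. 6th Int. Congr. Acoust.*, Tokyo, 1968, pp. C17–C20.

[3] J. Shore, "Minimum cross-entropy spectral analysis," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, pp. 230–237, 1981.

[4] A. Ferrante, C. Masiero, and M. Pavon, "Time and spectral domain relative entropy: A new approach to multivariate spectral estimation," *IEEE Trans. Automatic Control*, vol. 57, 2012.

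[5] T. T. Georgiou and A. Lindquist, "Likelihood analysis of power spectra and generalized moment problems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[6] I. Tecuapetla-Gómez and M. Nussbaum, "On large deviations in testing simple hypotheses for locally stationary Gaussian processes," *Stat. Inference Stoch. Process.*, vol. 15, pp. 225–239, 2012.

[7] P. Whittle, "Estimation and information in stationary time series," *Ark. Mat.*, vol. 2, pp. 423–434, 1953.

[8] G. K. Golubev, M. Nussbaum, and H. H. Zhou, "Asymptotic equivalence of spectral density estimation and Gaussian white noise," *Ann. Statist.*, vol. 38, pp. 181–214, 2010.

[9] R. Dahlhaus, "Small sample effects in time series analysis: A new asymptotic theory and a new estimate," *Ann. Statist.*, vol. 16, pp. 808–841, 1988.

[10] S. Subba Rao and J. Yang, "Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain," *Ann. Statist.*, vol. 49, 2021.

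[11] W. Bryc and A. Dembo, "Large deviations for quadratic functionals of Gaussian processes," *J. Theoret. Probab.*, vol. 10, pp. 307–332, 1997.

[12] B. Bercu, F. Gamboa, and A. Rouault, "Large deviations for quadratic forms of stationary Gaussian processes," *Stochastic Process. Appl.*, vol. 71, pp. 75–90, 1997.

[13] B. Bercu, J.-F. Bony, and V. Bruneau, "Spectrum of the product of Toeplitz matrices with application in probability," arXiv:0712.1302, 2007.

[14] M. J. Karling, A. O. Lopes, and S. R. C. Lopes, "Explicit bivariate rate functions for large deviations in AR(1) and MA(1) processes with Gaussian innovations," arXiv:2102.09637, 2021.

[15] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes," *J. Fourier Anal. Appl.*, vol. 21, pp. 1169–1198, 2015.

[16] M. Michelen and O. Yakir, "Law of large numbers for the discriminant of random polynomials," arXiv:2506.12206, 2025.

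[17] H. Widom, "Asymptotic behavior of block Toeplitz matrices and determinants. II," *Adv. Math.*, vol. 21, pp. 1–29, 1976.

[18] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, American Mathematical Society, 2009.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[20] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
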